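# Rebound and Chaos in Permissive Safety Filters for a Chain of Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter is meant to be designed once and then placed around any nominal controller. The filtered system should reach the operator's setpoint when it is safe, and come to rest at the barrier when it is not. We prove two obstructions to this for a chain of $n\ge3$ integrators. They apply to every filter that pushes only away from the barrier, as quadratic programming (QP) filters do, and that leaves slow motions away from the barrier alone. Exponential and prescribed-time designs are among these filters. First, let the setpoint lie beyond the barrier. Any pattern of real nominal poles, made slow enough, causes a system started at rest to rebound repeatedly past any prescribed distance, and it never lands. Second, let the setpoint be safe, and let the filter keep the system safe for all time with solutions that depend continuously on the initial state. Then suitable slow stabilizing linear controllers produce bounded solutions that are overridden forever. For $n\ge4$, the times between overrides can follow any sequence of symbols. A static, locally Lipschitz QP filter then has a periodic orbit if $n=3$, and infinitely many if $n\ge4$. For $n\le2$ neither obstruction exists.

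## I. Introduction

### A. Convergence under safety filters of high relative degree

A control barrier function (CBF) safety filter replaces the nominal input by the nearest input that satisfies a barrier inequality [3]. Constraints of high relative degree are handled by chains of such inequalities [13], [19]. These constructions guarantee safety, but do not say where the filtered system goes.

Filters can create undesired equilibria [16], limit cycles and unbounded solutions [11], and divergent internal dynamics [4]. Marchese et al. [10] gave a fourth-order example that is unstable although its nominal and filtered modes are both stable. For linear plants and linear barrier inequalities, sufficient conditions for global stability are given in [12], and a positive-real test for full relative degree in [9]. Kiss et al. [7] settle the planar case. They also exhibit a chaotic three-dimensional example with an *unstable* nominal loop, and note that its mechanism is unavailable when the nominal loop is stable.

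These examples concern particular filters. They leave open whether a better barrier function, a gain schedule, or a filter with memory would remove the difficulty. The chain of integrators is the natural test, since it has no internal dynamics and its safe set is a half-space.

### B. From non-overshooting control to the QP

The barrier chain originates in the non-overshooting control of Krstić and Bement [8], which brings the system to rest at the barrier. Abel, Steeves, Krstić, and Janković [1] place such a feedback inside a QP, with gains that grow toward a terminal time. Their prescribed-time safety (PTSf) filter is meant to be less conservative than exponential safety (ESf) filters, especially when the operator wants to go beyond the barrier. If it stays active on a final time interval, the system lands on the barrier with all derivatives vanishing [1, Remark 1]. Finite-time and fixed-time versions appear in [15].

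The QP, however, lets the feedback act in only one direction. For $n\ge3$, a late stop builds up an acceleration away from the barrier. The non-overshooting feedback would cancel that acceleration, but the QP leaves this task to the nominal controller.

The same threshold is known for actuator saturation: saturated linear feedback cannot globally stabilize three or more integrators [5], [17]. There, a nonlinear redesign removes the obstruction [18].

### C. Obstructions that do not depend on the filter

We consider all filters that push only away from the barrier and are *permissive*, meaning that they do not interfere with slow motion at a distance from it. They may be nonlinear, time-varying, or dynamic.

Theorem 1 treats a setpoint beyond the barrier. For every $n\ge3$, a slow nominal controller with real poles leads from rest to repeated large rebounds, and no landing takes place. Theorem 2 treats a safe setpoint and assumes continuous dependence on the initial state. For suitable slow stabilizing controllers it gives perpetual bouncing when $n=3$, and chaotic bouncing when $n\ge4$. Here *chaotic* means that every sequence of symbols is realized by the times between overrides. In both theorems the pole pattern is chosen before the filter, and only the speed depends on the filter.

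The solutions in Theorem 2 are not claimed to be attracting, and for $n\ge4$ its pole patterns form a particular open set. Schemes that also pull toward the barrier, or that alter the reference or the measurement of the nominal controller, are outside our scope.

The proof of Theorem 2 uses ideas from grazing in impact oscillators [14] and from topological horseshoes and covering relations [6], [20]. The impulsive nature of unilateral constraints of high relative degree is studied in [2].

## II. Problem Description and Preliminaries

### A. Problem Description

Consider
$$
\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=u,\qquad t\in[0,T),\tag{1}
$$
where $T\le\infty$. The distance to the barrier is $h=-x_1$, and a solution is *safe* if $h\ge0$ throughout. A *rest state* has $h>0$ and $x_2=\dots=x_n=0$.

Let $P(s)=s^n+p_{n-1}s^{n-1}+\dots+p_0$ be Hurwitz, let $\omega>0$, and let $r\in\mathbb R$. The nominal controller
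$$
u_{\rm nom}=-\omega^np_0(x_1+r)-\sum_{i=2}^n\omega^{n-i+1}p_{i-1}x_i\tag{2}
$$
places the poles at $\omega$ times the roots of $P$ and drives $h$ to $r$. The setpoint is safe if $r>0$ and beyond the barrier if $r<0$.

A *filter* is any rule that produces a locally integrable input $u$. We use three properties.

- **(F1) One-sided.** $u\le u_{\rm nom}$.
- **(F2) Permissive.** For all $0<\delta<\ell$ there is $\sigma>0$ such that $u=u_{\rm nom}$ whenever $|u_{\rm nom}|<\sigma$ and $x$ lies in
$$\mathcal S=\{\delta<h<\ell,\ \ |x_2|,\dots,|x_n|<\sigma\}.$$
- **(F3) Safe and well posed.** The number $\sigma$ can be chosen so that, for every controller (2), the solutions starting in $\mathcal S$ exist on $[0,T)$ and are safe. They depend continuously on the initial state, uniformly on compact time intervals.

The QP filter
$$
u=\operatorname*{arg\,min}_{v\le\alpha(x,t)}|v-u_{\rm nom}|^2=\min\{u_{\rm nom},\alpha(x,t)\}\tag{3}
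$$
satisfies (F1). It satisfies (F2) if $\alpha$ is time-invariant, continuous, and positive at rest states.

The ESf and PTSf filters have all three properties. They set $h_1=h$ and $h_{i+1}=\dot h_i+c_i\mu h_i$, with all $c_i>0$, and impose $\dot h_n+c_n\mu h_n\ge0$. Here $\mu\equiv1$ for ESf and $\mu=(1-t/T)^{-2}$ for PTSf. For $T\ge1$ we have $\mu\ge1$ and $0\le\mu^{(i)}\le(i+1)!\,\mu^{i+1}$. Hence $\alpha=\sum_{j<n}k_j(t)h^{(j)}$, where $k_0\ge c_1\cdots c_n\mu^n$ and $0\le k_j\le C\mu^n$. On $\mathcal S$,
$$\alpha\ge\mu^n(c_1\cdots c_n\delta-nC\sigma)\ge\sigma$$
for small $\sigma$, which gives (F2). The same estimate makes every $h_i(0)$ positive on $\mathcal S$, and the chain keeps them positive. The closed loop is globally Lipschitz in $x$ on compact time intervals, so (F3) follows. The choice of $\sigma$ is independent of $T\ge1$.

### B. Preliminaries

Put
$$z_1=h-r,\qquad z_i=-\omega^{1-i}x_i\ \ (i\ge2),\qquad d=\omega^{-n}(u_{\rm nom}-u).$$
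In the slow time $\omega t$, the closed loop is
$$
\dot z=Az+bd,\qquad h=r+z_1,\tag{4}
$$
where $A$ is the companion matrix of $P$ and $b=(0,\dots,0,1)^\top$. All proofs use slow time, again written $t$, so the horizon becomes $\omega T$.

Fix $0<\delta<L$. For all small $\omega$, properties (F1) and (F2) with $\ell=L+|r|$ give
$$
d\ge0,\qquad d=0\ \text{ whenever }h>\delta\text{ and }|z|<L.\tag{5}
$$
The set $\{h>\delta,\ |z|<L\}$ then lies in $\mathcal S$.

Write $M=\sup_{t\ge0}\|e^{At}\|$, and let $g(t)=(e^{At}b)_1$ be the impulse response of $1/P$. The *free output* from $z_0$ is $\phi(t)=r+(e^{At}z_0)_1$.

We call $z_0$ *crossing* if $\phi(0)>0$ and the first zero of $\phi$ is simple. For $r<0$, the crossing states form an open set of full measure in $\{h>0\}$. Indeed, the others lie in $\bigcup_t e^{-At}\{h=\dot h=0\}$, a smooth image of $\mathbb R^{n-1}$. If also $g>0$ on $(0,\infty)$, every rest state is crossing, because then $\dot\phi=-p_0(z_0)_1g<0$.

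## III. $N$th-Order Chain-of-Integrators Obstructions

We begin with an operator who wants to go beyond the barrier. We assume:

**(N)** $g(t)>0$ for $t>0$, and $P$ has a real root, of any multiplicity, strictly to the right of all its other roots.

Every Hurwitz polynomial with only real roots satisfies (N), including $(s+1)^n$.

**Theorem 1 (No landing).** *Let $n\ge3$ and $r<0$, and let $P$ satisfy (N). Let $K$ be a compact set of crossing states, for example a small neighborhood of a rest state, and let $H>0$. There is $D>0$ with the following property. For every filter satisfying (F1) and (F2), and all sufficiently small $\omega$, every safe solution on $[0,T)$ with $z(0)\in K$ satisfies:*

1. *$\inf_{0\le t<T}|x(t)|>0$;*
2. *every closed subinterval of $[0,T)$ of length $D/\omega$ contains a time at which $h\ge H$.*

Thus the rebounds exceed any given distance once the operator is gentle enough. No continuity of the filter is needed.

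*Remark 1.* For the PTSf filter with any positive gains, one bound on $\omega$ serves for all $T\ge1$. In the setting of Theorem 1, the soft landing described conditionally in [1, Remark 1] therefore never takes place.

We turn to a safe setpoint. Let $W_1<\dots<W_N$ be disjoint compact intervals in $(0,\infty)$. A solution has *itinerary* $(j_1,j_2,\dots)$ if there are time intervals $B_1<B_2<\cdots$, each shorter than $\min W_1/\omega$, such that:

- the filter overrides on a set of positive measure in each $B_k$, and almost nowhere else;
- $\omega(t'-t)\in W_{j_k}$ for all $t\in B_{k-1}$ and $t'\in B_k$, where $B_0=\{0\}$.

A solution has at most one itinerary.

**Theorem 2 (Periodic orbits and chaos).** *Let $r>0$, and consider either of the following cases.*

- *(a) $n=3$, $N=1$, and $P$ is any Hurwitz cubic with a nonreal pair of roots strictly to the right of its real root.*
- *(b) $n\ge4$, $N\ge1$ is arbitrary, and $P$ lies in a certain nonempty open set of Hurwitz polynomials that depends only on $n$ and $N$.*

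*There are intervals $W_1,\dots,W_N$ such that the following hold for every filter satisfying (F1)–(F3) and all sufficiently small $\omega$.*

1. *If $T=\infty$, every sequence in $\{1,\dots,N\}$ is the itinerary of a bounded solution. This solution starts in one of the sets $\mathcal S$ and does not converge to the setpoint. If $T<\infty$, the first $\lfloor\omega T/\max W_N\rfloor$ symbols can be prescribed.*
2. *If $T=\infty$ and the filter is (3) with a time-invariant, locally Lipschitz $\alpha$, the solution can be chosen periodic whenever the sequence is periodic. For $N\ge2$ there are therefore infinitely many periodic orbits.*

Case (a) includes the Butterworth polynomial $s^3+2s^2+2s+1$. For static QP filters, permissiveness need not be assumed.

**Corollary 3.** *Let $n\ge3$. Let $\mathcal U$ be an open set containing all rest states, and let $\alpha(x)$ be locally Lipschitz on an open set containing $\mathcal U$. Then, for some controller (2) with $r>0$, some solution of (1), (3) starting in $\mathcal U$ ceases to exist, is unsafe, or fails to converge to the setpoint.*

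*Proof.* If $\alpha<0$ at some rest state, take that state as the setpoint. It is not an equilibrium, so no solution converges to it. If $\alpha=0$ at a rest state at distance $\rho$, take $r=\rho/2$. There $u_{\rm nom}>0$ and $u=0$, so the state is an undesired equilibrium.

Otherwise (F2) holds, with all the sets $\mathcal S$ inside $\mathcal U$. If the solutions from $\mathcal U$ exist for all time and are safe whenever $r>0$, then (F3) holds for these controllers. The proof of Theorem 2 uses no others, so it gives a periodic orbit through $\mathcal U$. ∎

*Remark 2 (Sharpness).* For $n\le2$, the ESf filter gives $h\to\max\{r,0\}$ for every controller (2). For $n=2$ this follows from the energy argument of [7]. The closed loop is $\ddot h=f(h,\dot h)$, where $f$ is the maximum of two affine functions that decrease strictly in both arguments. The zero of $f(\cdot,0)$ is $h^*=\max\{r,0\}$. The function
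$$V=\tfrac12\dot h^2-\int_{h^*}^hf(s,0)\,ds$$
is proper and satisfies $\dot V\le-c\dot h^2$ for some $c>0$, so LaSalle's principle applies. For $n=1$, $\dot h$ is a strictly decreasing function of $h$ that vanishes at $h^*$.

*Remark 3.* Properties (F1) and (F2) enter the proofs only through (5), for one pair $(\delta,L)$. The conclusions therefore also hold for a filter designed with full knowledge of a fixed nominal controller, if it satisfies (5) for that pair and, for Theorem 2, is safe and well posed from $\{h>\delta,\ |z|<L\}$.

## IV. Proof of Theorem 1

The proof has two parts. Reaching the barrier with speed forces the state to become large. After that, one-sidedness forces the next approach to have speed again, whatever the filter does far from the barrier. The first part is where $n\ge3$ is used.

**Lemma 4.** *Let $n\ge3$, $v>0$, and $0<\delta<v^2/L$. Suppose that a safe solution of (4) has $h(t_1)=\delta$, $\dot h(t_1)\le-2v$, and $|z|<L$ on $[t_1,t]$. Then $t-t_1\le\delta/v$ and $\dot h(t)\le-v$.*

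*Proof.* Put $t'=\min\{t,t_1+v/L\}$. Since $|\ddot h|=|z_3|<L$, we have $\dot h\le-v$ on $[t_1,t']$. Safety gives $t'-t_1\le\delta/v<v/L$. Hence $t'=t$. ∎

*Proof of Theorem 1.* Let $-\lambda$ be the rightmost root of $P$, let $\nu$ be its multiplicity, and put $w(t)=(1+t)^{\nu-1}e^{-\lambda t}$. By (N), $g/w$ has a positive limit and $\dot g/w$ a negative limit. So there are $C\ge1$ and $t_*>0$ such that
$$
\begin{aligned}
\|e^{At}\|,\ \|e^{A(t+1)}\|&\le Cw(t),\qquad g(t+1)\ge w(t)/C &&(t\ge0),\\
\dot g(t)&\le-w(t)/C&&(t\ge t_*).
\end{aligned}\tag{6}
$$
Set $C_1=2C^2$ and $R=\max_K|z_0|$.

The first zero of $\phi$ depends continuously on a crossing state. By compactness there are $t_K,v>0$ with the following property. For all small $\delta$, each free output from $K$ first reaches $\delta$ at a time $t_1\le t_K$, with $\dot\phi(t_1)\le-2v$. Decrease $v$ so that $2v\le|r|/C_1^2$.

Choose $L$ so large that
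$$
(L/M-R)(2+t_K)^{1-\nu}>C_1R,\qquad e^{-\lambda(t_*+1)}L/C_1^2\ge H+2|r|.\tag{7}
$$
Then choose a small $\delta<\min\{v^2/L,v,H\}$, and take $\omega$ small enough for (5). Call a time *high* if $|z|\ge L$.

**The first approach.** Since $L>MR$, the solution is free until $t_1$. By Lemma 4, $\dot h\le-v$ from $t_1$ until the first high time $t_2$, and $t_2\le t_K+1$. If the horizon ends before any high time, then assertion 1 holds and $\omega T\le t_K+1$. Assertion 2 is then vacuous for the $D$ chosen below. So assume that $t_2$ exists.

**Estimates after the first high time.** Define
$$E(t)=\int_0^tw(t-s)\,d(s)\,ds.$$
Because $d\ge0$,
$$E(t+s)\ge e^{-\lambda s}E(t)\qquad(s\ge0).\tag{8}$$
Reaching $|z|=L$ requires $\int_0^{t_2}d\ge L/M-R$. Also $w(t-s)\ge(1+s)^{1-\nu}w(t)$ for $0\le s\le t$. Hence (7) gives $CRw(t)\le E(t)/(2C)$ for $t\ge t_2$.

Insert this bound and (6) into
$$z(t)=e^{At}z(0)+\int_0^te^{A(t-s)}b\,d(s)\,ds.$$
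For $t\ge t_2$ we get $|z(t)|\le2CE(t)$ and $(e^Az(t))_1\ge E(t)/(2C)$. Since $g,d\ge0$, we also have $h(t+1)\ge r+(e^Az(t))_1$. Therefore, for $t\ge t_2$ and within the horizon,
$$E(t)/C_1\le|z(t)|\le C_1E(t),\qquad h(t+1)\ge r+E(t)/C_1.\tag{9}$$

If $d=0$ on $(t-t_*,t)$, the last bound in (6) gives $\dot h(t)\le-E(t)/(2C)$ in the same way. Safety implies $|z|\ge h-r\ge|r|$, so $E\ge|r|/C_1$. Thus, for $t\ge t_2$,
$$d=0\text{ on }(t-t_*,t)\quad\Longrightarrow\quad\dot h(t)\le-2v.\tag{10}$$

**From one high time to the next.** Let $t'$ be a high time, and let $t>t'$ be such that $(t',t]$ contains no high time. We have $E(t')\ge L/C_1$. By (7)–(9), within the horizon,
$$|z|\ge2|r|\ \text{ on }[t',t'+1],\qquad h\ge H\ \text{ on }[t'+1,t'+1+t_*].\tag{11}$$

On $[t'+1,t]$, the filter is inactive until $h$ first equals $\delta$. Suppose this happens at a time $t''\le t$. Then $t''>t'+1+t_*$, so (10) gives $\dot h(t'')\le-2v$. Lemma 4 now gives $\dot h(t)\le-v$ and $t\le t''+1$.

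Consequently, at every time at least one of
$$|z|\ge2|r|,\qquad h>\delta,\qquad\dot h\le-v$$
holds. Each excludes a neighborhood of $z=(|r|,0,\dots,0)$, which is the point $x=0$. This proves assertion 1.

Choose $D_0$ with $L\|e^{AD_0}\|<|r|$. A safe free motion that starts with $|z|<L$ lasts less than $D_0$. Hence $t\le t'+D_0+2$ above, so high times recur with gaps of at most $D_0+2$. By (11), $h\ge H$ one time unit after each of them. Assertion 2 follows with $D=\max\{t_K,D_0\}+3$. ∎

## V. Proof of Theorem 2

Consider a family of free motions that passes from clearing the barrier to crossing it. The filter gives no push at one end of the family and a large push at the other. By continuity it gives every push in between. We show that a bounded push acts almost as an impulse, so its effect does not depend on the filter. Selecting the push then selects the next flight.

We say that $(P,r)$ has *$N$ grazing branches* if there are

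- a number $\theta>0$ such that $g>0$ on $(0,8\theta]$,
- times $5\theta<\tau_1<\dots<\tau_N$ for which the windows $W_j=[\tau_j-4\theta,\tau_j+4\theta]$ are disjoint,
- intervals $J_j=[a_j^-,a_j^+]\subset(0,\infty)$, and a compact convex set $Q\subset\mathbb R^n$ with nonempty interior,

such that, for all $j$ and all $(a,q)\in J_j\times Q$, the free output $\phi$ from $ab+q$ satisfies:

- **(G1)** $\phi>0$ on $[\theta,\tau_j-4\theta]$.
- **(G2)** $\ddot\phi>0$ on $W_j$, and the minimizer $t^*$ of $\phi$ on $W_j$ has $|t^*-\tau_j|<\theta$.
- **(G3)** $\phi(t^*)>0$ if $a=a_j^-$, and $\phi(t^*)<0$ if $a=a_j^+$.
- **(G4)** If $\phi(t^*)=0$, then $e^{At^*}(ab+q)\in\operatorname{int}Q$.

These conditions involve only the nominal loop. They are open in $P$, by compactness and by continuity of $g(t)/t^{n-1}$ up to $t=0$. They are unchanged when $r$, $J_j$, and $Q$ are multiplied by one positive number. Write $\bar a=\max_ja_j^+$.

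**Lemma 5 (One bounce).** *Let $n\ge3$, and let $(P,r)$ have $N$ grazing branches. There is $L$ such that the following holds for all small $\delta$. Let $z$ be a safe solution of (4), (5) on $[\theta,\tau_j+4\theta]$ with*
$$z(\theta)=e^{A\theta}(ab+q),\qquad(a,q)\in J_j\times Q.$$
*Let $m$ be the integral of $d$ over this interval.*

1. *If $a=a_j^-$, then $m=0$. If $a=a_j^+$, then $m>\bar a$.*
2. *Suppose $0<m\le\bar a$, and put $\bar t=m^{-1}\int t\,d(t)\,dt$. Then $|z|<L$ throughout, $|\bar t-\tau_j|<2\theta$, and $d=0$ outside $[\bar t-\theta/2,\bar t+\theta/2]$. Moreover,*
$$z(\bar t+\theta)=e^{A\theta}(mb+q^+)\quad\text{with }q^+\in Q.$$

*Proof.* Take $L=M(2\bar a+\max_Q|q|)+1$. Then $|z|<L$ as long as the accumulated push is at most $\bar a$. Below, constants are independent of $\delta$, $j$, $a$, $q$, and the solution.

Take $\delta$ smaller than all values of $\phi$ in (G1) and all values of $\phi(t^*)$ at $a=a_j^-$. The solution is free until the first time $t_1$ at which $h=\delta$. If there is no such time, then $m=0$ and $\phi(t^*)>\delta$. This is the case when $a=a_j^-$.

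Now suppose that $t_1$ exists and $m\le\bar a$. Then $t_1\in W_j$, $t_1\le t^*$, and $\dot\phi(t_1)\le0$. Since $|\ddot h|=|z_3|<L$, safety gives
$$0\le h(t_1+\sqrt\delta)\le\delta+\dot\phi(t_1)\sqrt\delta+L\delta/2.$$
Hence $|\dot\phi(t_1)|\le(1+L/2)\sqrt\delta$.

Let $\gamma>0$ be a uniform lower bound for $\ddot\phi$ in (G2). Convexity gives $\delta-\dot\phi(t_1)^2/(2\gamma)\le\phi(t^*)\le\delta$, so
$$|\phi(t^*)|\le C\delta.\tag{12}$$
For small $\delta$, (G3) shows that this is impossible when $a=a_j^+$. Assertion 1 follows.

Because $g\ge0$ on $[0,8\theta]$ and $d\ge0$, on $W_j$ we have
$$h(t)\ge\phi(t)\ge-C\delta+\tfrac\gamma2(t-t^*)^2.$$
By (5), $d$ vanishes unless $|t-t^*|\le C'\sqrt\delta$. The same bound holds for $|\bar t-t^*|$. Taking $C'\sqrt\delta\le\theta/4$ gives the claims about $\bar t$ and the support of $d$.

Variation of constants now gives
$$q^+=e^{A\bar t}(ab+q)+\int\big(e^{A(\bar t-t)}-I\big)b\,d(t)\,dt=e^{At^*}(ab+q)+O(\sqrt\delta).$$
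By (G4) and compactness, there is $\rho>0$ such that $Q$ contains the ball of radius $\rho$ about $e^{At^*}(ab+q)$ whenever $|\phi(t^*)|\le\rho$. With (12), this gives $q^+\in Q$ for small $\delta$. ∎

The next two lemmas supply the nominal controllers.

**Lemma 6.** *In case (a) of Theorem 2, $(P,r)$ has one grazing branch.*

*Proof.* The step response $S(t)=p_0\int_0^tg$ is positive for $t>0$. Indeed, it is a positive exponential convolved with the step response of a stable second-order all-pole system, and the latter is positive. Since the complex pair dominates, $g$ takes negative values.

The function $-g/(rS)$ is thus negative near zero, positive somewhere, and tends to zero at infinity. Let $1/a_{\rm out}$ be its maximum, first attained at $\tau$. Then $g(\tau)<0$, and
$$\phi_*=rS+a_{\rm out}g$$
is nonnegative, is positive on $(0,\tau)$, and vanishes with its derivative at $0$ and $\tau$. It is the free output from $(-r,0,a_{\rm out})$.

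Put $a_{\rm in}=\ddot\phi_*(\tau)\ge0$. If $a_{\rm in}$ were zero, then $\dddot\phi_*(\tau)=p_0r>0$, and $\phi_*$ would be negative just before $\tau$. So $a_{\rm in}>0$.

Multiply $P(d/dt)\phi_*=p_0r$ by $\dot\phi_*$ and integrate over $[0,\tau]$. This gives $\int\ddot\phi_*^2=p_1\int\dot\phi_*^2$. Multiplying by $\ddot\phi_*$ instead then gives
$$a_{\rm out}^2-a_{\rm in}^2=2(p_1p_2-p_0)\int_0^\tau\dot\phi_*^2\,dt>0,\tag{13}$$
where the sign is the Routh–Hurwitz condition. Set $a_*=a_{\rm out}-a_{\rm in}>0$.

Take $\tau_1=\tau$. Choose $\theta$ so small that $5\theta<\tau$, $g>0$ on $(0,8\theta]$, and $\ddot\phi_*>0$ on $W_1$. For small $\eta>0$ let
$$J_1=[a_*-2\eta,a_*+2\eta],\qquad Q=(-r,0,a_{\rm in})+[-\eta^2,\eta^2]^2\times[-\eta,\eta].$$
Conditions (G1) and (G2) hold by continuity. By the implicit function theorem, $t^*$ is smooth in $ab+q$, and
$$\phi(t^*)=g(\tau)(a+q_3-a_{\rm out})+O(\eta^2).$$
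This gives (G3). If $\phi(t^*)=0$, it gives $ab+q=(-r,0,a_{\rm out})+O(\eta^2)$. The state at $t^*$ is then $(-r,0,a_{\rm in}+O(\eta^2))$, with the first two entries exact. This proves (G4). ∎

**Lemma 7.** *For $n\ge4$ and $N\ge1$, some Hurwitz polynomial $P$ of degree $n$ has $N$ grazing branches for every $r>0$.*

*Proof.* By scaling, take $r=1$. Put $\lambda=1/(2\pi N)$. For small $\epsilon>0$ let
$$P(s)=(s+\lambda+\epsilon)\big((s+\lambda)^2+1\big)(s+\lambda+1)^{n-3}.$$
Constants below are independent of $\epsilon$. The three slow roots are simple and uniformly separated, so $\|e^{At}\|\le Ce^{-\lambda t}$.

Write $g=e^{-\lambda t}g_\epsilon$. Then $g_\epsilon$ is the convolution of $e^{-\epsilon t}$, $\sin t$, and $n-3$ copies of $e^{-t}$. In particular, $g>0$ on $(0,\pi]$. Partial fractions give
$$g_\epsilon(t)=\rho_\epsilon e^{-\epsilon t}-\kappa_\epsilon\cos(t-\varphi_\epsilon)+O(e^{-t/2}),\tag{14}$$
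with the same remainder bound for two derivatives. The coefficients are continuous up to $\epsilon=0$, with $\rho_0=1$ and $\kappa_0=2^{-(n-3)/2}<1$.

Define $t_\epsilon$ by $\rho_\epsilon e^{-\epsilon t_\epsilon}=\kappa_\epsilon$. Then $\epsilon t_\epsilon\to\log(1/\kappa_0)>0$. By continuity, we can let $\epsilon\to0$ along a sequence on which $t_\epsilon-\varphi_\epsilon\in2\pi\mathbb Z$.

The numbers $\gamma_j=2\pi je^{-j/N}$ satisfy $0=\gamma_0<\gamma_1<\dots<\gamma_N$. Fix $\beta_j^\pm$ with
$$0<\beta_j^-<1/\gamma_j<\beta_j^+,\qquad\beta_j^+\gamma_{j-1}<1.$$
Take $\theta=1/4$, $\tau_j=t_\epsilon+2\pi j$, and $Q=\{|q|\le\epsilon^{-2}\}$. Let $J_j$ consist of the numbers
$$a=\frac{\beta e^{\lambda t_\epsilon}}{\kappa_\epsilon\epsilon},\qquad\beta\in[\beta_j^-,\beta_j^+].$$
For $t\ge t_\epsilon$ we have $|e^{At}(ab+q)|=O(1/\epsilon)$, which proves (G4).

*Early times.* For $t\le t_\epsilon/2$,
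$$\rho_\epsilon e^{-\epsilon t}\ge\sqrt{\rho_\epsilon\kappa_\epsilon}\to\sqrt{\kappa_0}>\kappa_0.$$
Also $g_\epsilon\to g_0$ locally uniformly. The limit $g_0$ is $1-\cos t$ convolved with at least one positive exponential, so it is positive for $t>0$. With (14), these facts give $g_\epsilon\ge c>0$ on $[\theta,t_\epsilon/2]$. On that interval,
$$\phi\ge1+e^{-\lambda t}(ca-C\epsilon^{-2})>0.$$

*Late times.* For $t=t_\epsilon+\xi\ge t_\epsilon/2$, equation (14) gives
$$\phi=1+\frac\beta\epsilon\,e^{-\lambda\xi}\big(e^{-\epsilon\xi}-\cos\xi\big)+o(1),\tag{15}$$
uniformly and with two derivatives. Indeed, the error is at most
$$C\epsilon^{-2}e^{-\lambda t_\epsilon/2}+C\epsilon^{-1}e^{(\lambda/2-1/4)t_\epsilon}\to0.$$
For $\xi\le0$, (15) gives $\phi\ge1-o(1)$. For $0\le\xi\le2\pi N+1$, it gives
$$\phi=1+\frac\beta\epsilon f(\xi)-\beta\xi e^{-\lambda\xi}+o(1),\qquad f(\xi)=e^{-\lambda\xi}(1-\cos\xi),\tag{16}$$
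again with two derivatives.

The function $f$ is nonnegative and vanishes exactly on $2\pi\mathbb Z$. For $|\xi-2\pi j|\le1$ we have $f''\ge e^{-\lambda\xi}(\cos1-2\lambda)>0$. This proves (G2).

By (16), the minimum of $\phi$ over $W_j$ tends to $1-\beta\gamma_j$, which proves (G3). Its minimum over $[t_\epsilon,\tau_j-1]$ tends to $1-\beta\gamma_{j-1}>0$, which completes (G1). ∎

The open set in case (b) is the set of Hurwitz polynomials with $N$ grazing branches for $r=1$.

*Proof of Theorem 2.* Take the branches from Lemma 6 or Lemma 7. Take $L$ and $\delta<r/2$ from Lemma 5, and take $\omega$ small enough for (5). The states $e^{A\theta}(ab+q)$ have $h>\delta$ and $|z|<L$, so (F3) applies to them.

The primitive of $d$ is $z_n-\int(Az)_n$, up to a constant. Hence $m$ depends continuously on the trajectory in the uniform norm. Where $0<m\le\bar a$, so do $\bar t$ (by integration by parts) and $q^+$.

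**Arbitrary itineraries.** Fix a sequence $(j_k)$ and a point $q_0\in Q$. Consider the solutions starting at
$$z(0)=e^{A\theta}(\xi b+q_0),\qquad\xi\in I_0:=J_{j_1}.$$
We construct nested compact intervals $I_k$ and continuous functions $a_k,q_k,t_k$ on $I_k$ such that
$$a_k(I_k)=J_{j_{k+1}},\qquad q_k\in Q,\qquad z(t_k+\theta)=e^{A\theta}(a_kb+q_k).\tag{17}$$
For $k=0$, take $a_0=\xi$ and $t_0=-\theta$.

Given (17), apply Lemma 5 to $z(t_k+\cdot)$ with $j=j_{k+1}$. The continuous function $m$ on $I_k$ takes the value $0$ and a value above $\bar a$. It therefore maps some compact subinterval $I_{k+1}$ onto $J_{j_{k+2}}$. On this subinterval set
$$a_{k+1}=m,\qquad q_{k+1}=q^+,\qquad t_{k+1}=t_k+\bar t.$$
Lemma 5 gives (17) for $k+1$.

Choose $\xi\in\bigcap_kI_k$. The corresponding solution has $|z|<L$ for all time. For $k\ge1$ it receives a positive push in $[t_k-\theta/2,t_k+\theta/2]$, and it receives none elsewhere. Since $|t_k-t_{k-1}-\tau_{j_k}|<2\theta$, its itinerary is $(j_k)$. It has $h\le\delta<r/2$ at some time in each of these intervals, so it does not converge to the setpoint.

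The first $k$ steps involve only slow times below $k\max W_N$. This proves the statement for finite $T$.

**Periodic itineraries.** Let the filter be static and locally Lipschitz. For each $j$, Lemma 5 defines a continuous function $m_j$ on $J_j\times Q$. On the closed subset where $\min_ia_i^-\le m_j\le\bar a$, it also defines a continuous map $q^+$ into $Q$. By Tietze's theorem and projection onto $Q$, extend this map to a continuous $\hat q_j:J_j\times Q\to Q$.

Take the index $k$ modulo the period of $(j_k)$. Define a continuous self-map of $\prod_k(J_{j_k}\times Q)$ by
$$a_k'=\Pi_k\big(a_k+a_{k+1}-m_{j_k}(a_k,q_k)\big),\qquad q_{k+1}'=\hat q_{j_k}(a_k,q_k),$$
where $\Pi_k$ is the projection onto $J_{j_k}$. By Brouwer's theorem it has a fixed point.

By Lemma 5, $a_k'>a_k$ at the left endpoint of $J_{j_k}$, and $a_k'<a_k$ at the right endpoint. At the fixed point every $a_k$ is therefore interior, so $m_{j_k}(a_k,q_k)=a_{k+1}$. It follows that $\hat q_{j_k}(a_k,q_k)$ is the true $q^+$.

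The solution through $e^{A\theta}(a_kb+q_k)$ thus reaches $e^{A\theta}(a_{k+1}b+q_{k+1})$. By uniqueness and time invariance, it is periodic with the prescribed itinerary. Periodic sequences that are not shifts of one another give different orbits. ∎

## VI. Triple Integrator Interpretation

A single rebound can be computed exactly. Take the ESf filter with all gains equal to $c$. Let $u_{\rm nom}=0$, and let the system coast toward the barrier at speed $v$. Measure the original time $t$ from the moment the filter engages.

For the double integrator,
$$h=\frac vc(2+ct)e^{-ct},\qquad\ddot h=c^2v\,t\,e^{-ct}.$$
The required input never changes sign. The filter stays active, and the system settles on the barrier.

For the triple integrator,
$$h=\frac vc\Big(3+2ct+\frac{c^2t^2}2\Big)e^{-ct},\qquad\dddot h=c^3v\,t\Big(1-\frac{ct}2\Big)e^{-ct}.$$
At $ct=2$, the non-overshooting feedback begins to pull toward the barrier, and the QP discards it. With $s=ct-2$, the subsequent motion is
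$$h=\frac{v}{ce^2}(9-5s+s^2),\qquad\alpha=\frac{c^2v}{e^2}(s+s^2).$$
Since $\alpha>0$ for $s>0$, the filter never acts again. It leaves the system with the permanent acceleration $2e^{-2}cv$ away from the barrier. A larger gain postpones the intervention and increases this acceleration in proportion.

A slow nominal controller needs a long distance to remove the acceleration, which produces the large rebounds of Theorem 1. For a safe setpoint, identity (13) measures how much acceleration a stable cubic loop loses between two grazing contacts. On the periodic orbit of Theorem 2(a), the filter restores this loss once per period.
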